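\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}

\title{When can an ignorable nonprobability sample cancel\\ the design effect of a two-stage survey?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When an outcome is recorded in both a probability survey and a nonprobability sample, the survey estimator can be averaged with a doubly robust estimator. If outcomes are independent given the covariates and both working models are correct, this at most doubles the efficiency of the better component. We study all estimators, and allow the sampled areas to affect the outcome. Our survey is self-weighting, with $J$ areas and $M$ respondents per area, drawn with replacement. The outcome is binary, and selection into the nonprobability sample, of size $n_B$, is ignorable within $d$ covariate cells. We derive the efficiency bound and show that in some populations the nonprobability sample can cancel the whole between-area variance, although it carries no area identifiers. Suppose the cells have comparable sizes, in every area and in the nonprobability sample, and each has at least three nonprobability respondents. Over the populations in which weights of bounded norm achieve the cancellation, the minimax squared error at a fixed confidence level has exact order
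\[
\min\left\{\frac1J,\ \frac1{J^2}+\frac1n+\frac1J\sqrt{\frac{d}{Mn}}\right\},\qquad n=\min(JM,n_B).
\]
Every fixed weighted average of the two usual estimators has worst-case variance of order at least $1/J$, so the possible gain is unbounded. The rate is attained by an exactly unbiased estimator that needs neither a selection model nor an outcome model. When $M\le J$ it is also attained by a confidence interval whose finite-sample coverage does not depend on the cancellation being possible.
\end{abstract}

\section{Introduction}

Face-to-face probability surveys save money by interviewing several people in each of a limited number of areas. They pay for this with a design effect. With $J$ areas, the between-area variance contributes a term of order $1/J$ that further interviews in those areas cannot reduce. Online nonprobability samples are cheap and geographically dispersed, but their selection probabilities are unknown. An organisation that can collect both needs to know how much the second can add to the first, and how to obtain that gain.

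Suppose selection into the nonprobability sample is ignorable given covariates. Its outcomes can then be joined to the covariates of the probability survey by a doubly robust (DR) estimator \cite{chen}. If the survey also records the outcome, the DR estimator can be averaged with the survey's own H\'ajek estimator \cite{gao,seaman}. Seaman et al.\ \cite{seaman} found the best such average under complex designs, and extended DR estimation to domains. They also identified two limits. The sampling error in the survey's covariates is shared by both components and survives the averaging. Moreover, the average is never more than twice as efficient as its better component. These conclusions assume correct selection and outcome models, outcomes that are independent given the covariates, and a design that is unrelated to the outcomes given the covariates.

Recent efficiency theory does not say whether such limits hold more generally. Morikawa and Kim \cite{morikawa} obtained bounds for combining the two kinds of sample under Poisson sampling. Chiba and Morikawa \cite{chiba} obtained bounds for a single complex survey of independent and identically distributed individuals. Both assume that covariates are known for the whole population, and neither allows unobserved area effects.

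We show that area effects can change the answer by an unbounded factor. The reason is that the two samples can be compared within each covariate domain. Under ignorability every such discrepancy has mean zero, so the pattern of discrepancies indicates which kinds of area the survey happened to over-represent. This can be used to correct even the error that the H\'ajek and DR estimators share. The difficulty is that the correction must be learned from only $J$ areas, and there may be far more domains than areas. Our main result determines the cost of learning it, up to constants, as a function of all the sample sizes. It is proved for categorical covariates with cells of comparable size.

Regression on statistics with mean zero is classical. It underlies dual-frame estimation \cite{fuller}, the optimal regression estimator \cite{montanari}, efficiency under moment restrictions \cite{chamberlain}, and adjustment on cluster totals in experiments \cite{su}. Our efficiency bound belongs to this tradition. To our knowledge, the cancellation of the design effect by a nonprobability sample, the finite-sample guarantee and the minimax rate are new.

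Section~\ref{s:frame} describes the two samples. Section~\ref{s:bound} gives the efficiency bound, compares it with the best weighted average, and explains when the between-area variance can be cancelled. Section~\ref{s:est} constructs an estimator and a confidence interval. Section~\ref{s:minimax} gives the minimax rate, and Section~\ref{s:disc} discusses limitations. All proofs are in the appendices.

\section{Sampling framework}\label{s:frame}

Each individual has a binary outcome $Y$ and belongs to a covariate cell $X\in\{1,\dots,d\}$. The population is divided into areas. In an area of type $u$, the pair $(X,Y)$ has distribution $P_u$. The area type $U$ of a randomly chosen individual has distribution $\Lambda$. Both $\Lambda$ and the $P_u$ are unknown, and there may be infinitely many types. Write
\[
p_x=P(X=x),\quad m_x=E(Y\mid X=x),\quad \sigma_x^2=m_x(1-m_x),\quad \mu_u=E(Y\mid U=u).
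\]
The target is the population prevalence $\mu=E(Y)$.

Sample A is the probability sample. Area types $U_1,\dots,U_J$ are drawn independently from $\Lambda$, and then $M$ respondents are drawn independently from each $P_{U_j}$. This is the usual self-weighting design, with areas selected with probability proportional to size and replacement at both stages. The analyst sees each respondent's $(X,Y)$ and knows which respondents share an area. The types are not observed, and there is no auxiliary information from a frame.

Sample B is the nonprobability sample. We condition on the number $n_x$ of its respondents in cell $x$, and put $n_B=\sum_xn_x$. Ignorability means that their outcomes are independent, of one another and of Sample A, and are Bernoulli$(m_x)$ in cell $x$. We do not model how the counts $n_x$ arose, so quotas are allowed. The areas of these respondents are not recorded.

For $w,z\in\mathbb R^d$, let $\langle w,z\rangle=d^{-1}\sum_xw_xz_x$ and $\|w\|^2=\langle w,w\rangle$. Sections~\ref{s:est} and~\ref{s:minimax} require cells of comparable size. Specifically, for a known constant $\kappa\ge2$ and all $u$ and $x$,
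\begin{equation}\label{e:K}
\frac1{\kappa d}\le P_u(X=x)\le\frac\kappa d,\qquad
\max\left\{3,\frac{n_B}{\kappa d}\right\}\le n_x\le\frac{\kappa n_B}d .
\end{equation}
This condition does not restrict the outcome prevalences.

\section{Combining the two samples domain by domain}\label{s:bound}

The results of this section are proved in Appendices~\ref{a:bound} and~\ref{a:groups}.

\subsection{Efficiency bound}

Let $\hat m_x$ be the mean outcome of Sample B in cell $x$. For $w\in\mathbb R^d$ define the unbiased estimator
\[
\hat\mu(w)=\frac1{JM}\sum_{i\in A}\{Y_i-w_{X_i}(Y_i-\hat m_{X_i})\}.
\]
In cell $x$ it gives weight $w_x$ to Sample B and $1-w_x$ to Sample A. Thus $\hat\mu(0)$ is the H\'ajek estimator, and $\hat\mu(1)$ is the DR estimator with saturated models. Constant vectors $w$ give the weighted averages studied in \cite{seaman}.

Put $r_w=Y-w_X(Y-m_X)$, and let
\[
L(w)=\Var\{E(r_w\mid U)\}
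\]
be its between-area variance. To first order, the variance of $\hat\mu(w)$ is
\begin{equation}\label{e:V}
V(w)=\frac{L(w)}J+\frac{E\{\Var(r_w\mid U)\}}{JM}+\sum_x\frac{p_x^2\sigma_x^2w_x^2}{n_x}.
\end{equation}
Let $V^*$ be its minimum over all $w$, and $V^{\rm c}$ its minimum over constant $w$.

\begin{theorem}\label{t:bound}
Suppose that $p_x>0$, $0<m_x<1$ and $n_x\ge1$ for all $x$.
\begin{enumerate}
\item[(a)] Any estimator that is unbiased in every population has variance at least $V^*$.
\item[(b)] Fix the population, $d$ and $M$, and let $J\to\infty$ with each $n_x/J$ tending to a finite positive limit. No regular estimator has asymptotic variance below $\lim JV^*$. This value is attained by $\hat\mu(\tilde w)$, where $\tilde w$ minimises the sample version of \eqref{e:V}.
\item[(c)] If $\max_x(n_x/p_x)\le M\min_x(n_x/p_x)$, then
\[
\frac{V^{\rm c}}{V^*}\le\frac{(M+1)^2}{4M}.
\]
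The constant cannot be reduced, even with four cells and $n_x$ proportional to $p_x$.
\end{enumerate}
\end{theorem}

The factor in (c) is a gain over the best weighted average. It equals $1.8$ for $M=5$ and about $5.5$ for $M=20$.

The theorem also gives a setting in which the ceiling of two extends to all regular estimators. Suppose $Y$ is independent of $U$ given $X$, and $\beta=JMp_x/n_x$ is the same in all cells. Then $JMV(w)$ is a nonnegative constant plus $\sum_xp_x\sigma_x^2\{(1-w_x)^2+\beta w_x^2\}$. So $V^*=V^{\rm c}$, and $V^*\ge\frac12\min\{V(0),V(1)\}$ because $\beta/(1+\beta)\ge\frac12\min(1,\beta)$.

\subsection{Cancelling the between-area variance}

Consider two cells and two equally common types of area.
\begin{center}
\begin{tabular}{lccccc}
\toprule
&\multicolumn{2}{c}{Share of area}&\multicolumn{3}{c}{Prevalence}\\
&Cell 1&Cell 2&Cell 1&Cell 2&Overall\\
\midrule
First type&0.6&0.4&0.85&0.10&0.55\\
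Second type&0.4&0.6&0.60&0.35&0.45\\
Population&0.5&0.5&0.75&0.25&0.50\\
\bottomrule
\end{tabular}
\end{center}
For every constant $w$, the area means of $r_w$ are $0.55$ and $0.45$. No weighted average therefore reduces the between-area variance. For $w=(5/6,0)$, both area means are $0.50$. Then $L(w)=0$, and \eqref{e:V} depends on $J$ only through the total number of interviews.

Such weights exist generically when areas differ only in their mix of a limited number of unobserved groups of people.

\begin{proposition}\label{p:groups}
Suppose $P_u=\sum_{l=1}^k\omega_{ul}F_l$, where each $\omega_u$ is a probability vector and $2\le k\le d+1$. Fix the distribution of $\omega_U$, with $E(\omega_{Ul})>0$ for all $l$. For Lebesgue-almost all distributions $(F_1,\dots,F_k)$ of $(X,Y)$, there is a $w$ with $L(w)=0$.
\end{proposition}

The equation $L(w)=0$ resembles the bridge equations of proximal causal inference \cite{miao}, with area type as the hidden variable. Here it governs only precision, and is not needed for identification. The proposition does not bound $\|w\|$, which may be large when area effects are weak. The next result accounts for this.

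\section{Estimating the weights}\label{s:est}

Theorem~\ref{t:bound}(b) holds $d$ and $M$ fixed. We now construct an estimator with a guarantee for all $J\ge8$, $M\ge2$ and $d\ge2$. Define
\begin{equation}\label{e:Delta}
n=\min(JM,n_B),\qquad \Delta=\frac1J+\frac Jn+\sqrt{\frac d{Mn}},\qquad T=\lfloor J/4\rfloor,\qquad M_0=\lfloor M/2\rfloor .
\end{equation}
Without looking at the data, choose $T$ pilot areas, $T$ pairs of training areas and $T$ estimation areas, all distinct. In each pilot or training area choose two disjoint halves of $M_0$ respondents. For a set $\mathcal S$ of Sample A respondents with mean outcome $\bar Y_{\mathcal S}$, and for $f\in[0,1]^d$, define the vector $W_{\mathcal S}(f)$ and the adjusted mean $R_{\mathcal S}(w,f)$ by
\[
W_{\mathcal S}(f)_x=\frac d{|\mathcal S|}\sum_{i\in\mathcal S}1(X_i=x)(Y_i-f_x),\qquad
R_{\mathcal S}(w,f)=\bar Y_{\mathcal S}-\langle w,W_{\mathcal S}(f)\rangle .
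\]

\emph{Step 1: pilot estimates.} Let $m'_x$ be the mean outcome in cell $x$ after pooling the first halves of the pilot areas with one Sample B respondent from that cell. Define $m''_x$ in the same way from the second halves and another Sample B respondent. Let $m^B_x$ be the mean outcome of the remaining $n_x-2$ Sample B respondents.

\emph{Step 2: weights.} Start from $w_1=0$. At step $t$, let $\mathcal S_1$ and $\mathcal S_2$ be the halves of the first area in the $t$th training pair, and let $\mathcal S_3$ be one half of the second area. Set
\begin{equation}\label{e:sgd}
D_t=R_{\mathcal S_2}(w_t,m'')-R_{\mathcal S_3}(w_t,m''),\qquad
w_{t+1}=w_t+\eta D_tW_{\mathcal S_1}(m'),\qquad \eta=\frac c{T\Delta},
\end{equation}
where $c>0$ is a constant. Put $\hat w=T^{-1}\sum_{t=1}^Tw_t$.

\emph{Step 3: estimation.} Compute $R_{\mathcal S}(\hat w,m^B)$ for each estimation area, using all $M$ respondents. Let $\hat\mu$ and $\hat s^2$ be the mean and sample variance of these $T$ values.

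Step 2 is a stochastic gradient method for minimising $L$. The two factors in its update use different respondents and different pilot estimates. This prevents a sampling error from being multiplied by itself and accumulating over the cells. The device is borrowed from split-sample instrumental variables \cite{angrist} and double cross-fitting \cite{newey}. The following theorem is proved in Appendices~\ref{a:pilot}--\ref{a:ci}.

\begin{theorem}\label{t:oracle}
Let $0<\alpha<1$. There are constants $c,C_1,C_2>0$, depending only on $\alpha$ and $\kappa$, such that the following statements hold whenever $J\ge8$, $M\ge2$, $d\ge2$ and \eqref{e:K} is satisfied.
\begin{enumerate}
\item[(a)] $E(\hat\mu)=\mu$.
\item[(b)] With probability at least $1-\alpha$,
\begin{equation}\label{e:oracle}
(\hat\mu-\mu)^2\le\frac{C_2}J\min_{w\in\mathbb R^d}\left\{L(w)+(1+\|w\|^2)\Delta\right\}.
\end{equation}
\item[(c)] The interval
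\[
\hat\mu\pm C_1\left\{\frac{\hat s^2}J+(1+\|\hat w\|^2)\left(\frac1n+\frac1{J^2}\right)\right\}^{1/2}
\]
contains $\mu$ with probability at least $1-\alpha$. If $n\le J^2$, and in particular if $M\le J$, its squared length is bounded by the right-hand side of \eqref{e:oracle} with probability at least $1-\alpha$.
\end{enumerate}
\end{theorem}

The theorem does not assume the structure in Proposition~\ref{p:groups}, or that $L$ vanishes anywhere. It therefore also covers populations in which the cancellation is partial or absent.

\section{Attainable efficiency gain}\label{s:minimax}

By Theorem~\ref{t:bound}(a), an unbiased estimator has variance at least $\min_wL(w)/J$. To isolate the cost of learning the weights, we consider populations in which this obstacle vanishes. Fix $b\ge5$, and let $\mathcal C$ be the class of populations that satisfy the first part of \eqref{e:K} and have $L(w)=0$ for some $\|w\|\le b$. The minimax squared error at confidence level $1-\alpha$ is
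\[
\mathcal R_\alpha=\inf\Big\{\varepsilon:\ \text{some estimator $\tilde\mu$ has }\sup_{\mathcal C}P\{(\tilde\mu-\mu)^2>\varepsilon\}\le\alpha\Big\}.
\]
Biased and nonlinear estimators are allowed. Our main result is proved in Appendix~\ref{a:lower}.

\begin{theorem}\label{t:minimax}
Let $0<\alpha<1/4$, $J\ge8$, $M\ge2$ and $d\ge2$, and let the counts $n_x$ satisfy \eqref{e:K}. Up to constants depending only on $\alpha$, $\kappa$ and $b$,
\begin{equation}\label{e:rate}
\mathcal R_\alpha\asymp\frac{\min(1,\Delta)}J=\min\left\{\frac1J,\ \frac1{J^2}+\frac1n+\frac1J\sqrt{\frac d{Mn}}\right\}.
\end{equation}
The rate is attained by $\hat\mu$ if $\Delta\le1$, and by the H\'ajek estimator otherwise. In contrast, $\mathcal C$ contains a population in which $\Var\{\hat\mu(w)\}\ge1/(144J)$ for every constant vector $w$.
\end{theorem}

The term $1/n$ is ordinary sampling error. The term $1/J^2$ comes from types of area that are too rare to have been sampled. The remaining term is the cost of finding the informative contrast among $d$ cells. When $M\le J$, the same rate is attained by an interval that is valid in every population satisfying \eqref{e:K}. For $\Delta\le1$ this is Theorem~\ref{t:oracle}(c), and otherwise Chebyshev's interval $\hat\mu(0)\pm(4\alpha J)^{-1/2}$ suffices.

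On $\mathcal C$, the gain over the rate $1/J$ thus has order
\[
\max\left[1,\ \min\left\{J,\ M,\ \frac{n_B}J,\ \sqrt{\frac{Mn}d}\right\}\right].
\]
Suppose that $M\le J$ and $n_B\ge JM$. The rate $1/(JM)$ of an unclustered survey is then attainable if and only if $d=O(J)$. The gain tends to infinity if and only if $M\to\infty$ and $d=o(JM^2)$. So the number of cells that can be exploited is set by the number of \emph{pairs} of respondents who share an area, and it can exceed the size of the survey.

\section{Discussion}\label{s:disc}

Residual clustering of an outcome is normally regarded as a loss of information. Alongside an ignorable nonprobability sample it can be useful, because it allows the survey's error in the mix of areas to be measured. The ceiling of two for weighted averages, and the persistence of the survey's covariate error, are therefore not general limits on data integration. Obtaining the larger gain requires the domain weights to be chosen jointly.

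Several questions remain.

First, ignorability matters throughout. If the prevalence among Sample B respondents in cell $x$ is $m_x+\delta_x$, then $\hat\mu(w)$ has bias $\sum_xp_xw_x\delta_x$. Such departures can arise when participation depends on area as well as on $X$, and large weights magnify them.

Second, we have treated categorical covariates and a self-weighting design with replacement. Continuous covariates, very unequal cells, stratification and nonresponse need further work. Area-level information from a frame would alter the lower bounds.

Third, Theorems~\ref{t:oracle} and~\ref{t:minimax} determine rates. The sample splitting is wasteful and the constants have not been optimised. We have not measured how much of the between-area variance can be cancelled in actual surveys. For a small number of domains, \eqref{e:V} can be estimated from an existing probability survey, so this can be assessed before a nonprobability sample is commissioned.

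\begin{thebibliography}{99}
\bibitem{angrist} JD Angrist and AB Krueger. Split-sample instrumental variables estimates of the return to schooling. \emph{Journal of Business and Economic Statistics}, 13:225--235, 1995.
\bibitem{blm} S Boucheron, G Lugosi and P Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{clw} N Cesa-Bianchi, PM Long and MK Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. \emph{IEEE Transactions on Neural Networks}, 7:604--619, 1996.
\bibitem{chamberlain} G Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics}, 34:305--334, 1987.
\bibitem{chen} Y Chen, P Li and C Wu. Doubly robust inference with nonprobability survey samples. \emph{Journal of the American Statistical Association}, 115:2011--2021, 2020.
\bibitem{chiba} H Chiba and K Morikawa. Semiparametric efficient inference under non-informative complex survey designs. arXiv:2609.17288, 2026.
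\bibitem{fuller} WA Fuller and LF Burmeister. Estimators for samples selected from two overlapping frames. \emph{Proceedings of the Social Statistics Section, American Statistical Association}, 245--249, 1972.
\bibitem{gao} C Gao and S Yang. Pretest estimation in combining probability and non-probability samples. \emph{Electronic Journal of Statistics}, 17:1492--1546, 2023.
\bibitem{horn} RA Horn and CR Johnson. \emph{Matrix Analysis}, second edition. Cambridge University Press, 2013.
\bibitem{miao} W Miao, Z Geng and EJ Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105:987--993, 2018.
\bibitem{montanari} GE Montanari. Post-sampling efficient QR-prediction in large-sample surveys. \emph{International Statistical Review}, 55:191--202, 1987.
\bibitem{morikawa} K Morikawa and JK Kim. Semiparametric efficient data integration using the dual-frame sampling framework. arXiv:2601.08707, 2026.
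\bibitem{newey} WK Newey and JM Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.
\bibitem{robins} J Robins, E Tchetgen Tchetgen, L Li and A van der Vaart. Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3:1305--1321, 2009.
\bibitem{seaman} SR Seaman, T Nyberg et al. Doubly robust integration of nonprobability and probability survey data. arXiv:2508.05859, 2025.
\bibitem{su} F Su and P Ding. Model-assisted analyses of cluster-randomized experiments. \emph{Journal of the Royal Statistical Society, Series B}, 83:994--1015, 2021.
\bibitem{vdv} AW van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\end{thebibliography}

\appendix
\renewcommand\thesection{A\arabic{section}}
\renewcommand\theequation{A\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendices}

\section{Efficiency bound}\label{a:bound}

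We prove Theorem~\ref{t:bound}. A bar denotes an average over the $M$ respondents of one area. Put $h_x=1(X=x)(Y-m_x)$. The first two terms of \eqref{e:V} sum to $\Var(\bar r_w)/J$. Let $w^*$ minimise $V$ and put $r=r_{w^*}$. The first-order conditions are
\begin{equation}\label{e:foc}
\Cov(\bar h_x,\bar r)=Jp_x^2\sigma_x^2w^*_x/n_x .
\end{equation}

\paragraph{Part (a).} Define a family of populations by
\[
dP_{u,t}=e^{tr/M}\,dP_u/c_u(t),\qquad d\Lambda_t(u)\propto c_u(t)^M\,d\Lambda(u),
\]
where $c_u(t)$ is the normalising constant. The law of the $M$ responses from an area is then the original law tilted by $e^{t\bar r}$. Hence the derivative at $t=0$ of the population mean of any function $f(X,Y)$ is $\Cov(\bar f,\bar r)$. By \eqref{e:foc} and $Y=r+\sum_xw^*_xh_x$,
\[
\dot m_x=\frac{Jp_x\sigma_x^2w_x^*}{n_x},\qquad
\dot\mu=\Var(\bar r)+\sum_xw_x^*\Cov(\bar h_x,\bar r)=JV^* .
\]
The Fisher information in both samples is $J\Var(\bar r)+\sum_xn_x\dot m_x^2/\sigma_x^2=J^2V^*$. The data have finite support that does not depend on $t$. The Cram\'er--Rao inequality therefore gives the bound $(JV^*)^2/(J^2V^*)=V^*$.

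\paragraph{Part (b).} The quadratic $JV$ converges to a strictly convex quadratic, with minimiser $w^\infty$. The family above, constructed from $w^\infty$, is locally asymptotically normal. The lower bound follows from the convolution theorem \cite[Chapter 8]{vdv}. For attainment, let $\hat p_x$ be the cell proportions in Sample A. Then
\[
\hat\mu(w)-\mu=\frac1{JM}\sum_{i\in A}(r_{w,i}-\mu)+\sum_xw_x\hat p_x(\hat m_x-m_x),
\]
so $\sqrt J\{\hat\mu(w)-\mu\}$ is asymptotically normal with variance $\lim JV(w)$. The coefficients of $JV$ are consistently estimated by sample moments, so $\tilde w\to w^\infty$ in probability. Since $\hat\mu(w)$ is affine in $w$ with slopes $O_p(J^{-1/2})$, we have $\hat\mu(\tilde w)-\hat\mu(w^\infty)=o_p(J^{-1/2})$.

\paragraph{Part (c).} Let $\beta_x=JMp_x/n_x$ and $\beta=\min_x\beta_x$. For $(y,w)\in\mathbb R^{1+d}$, write $f=yY-w_X(Y-m_X)$ and define the positive definite quadratic forms
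\[
q_0=\Var(f)+\beta\sum_xp_x\sigma_x^2w_x^2,\qquad
q=\Var(f)+(M-1)\Var\{E(f\mid U)\}+\sum_x\beta_xp_x\sigma_x^2w_x^2 .
\]
Then $q_0\le q\le Mq_0$, and $q=JMV(w)$ when $y=1$. On that hyperplane $q_0$ is minimised by the constant vector $w^0=1/(1+\beta)$. Hence $(1,w^0)$ is $q_0$-orthogonal to every $(0,w)$.

Wielandt's inequality \cite[Section 7.4]{horn} states that, if $q_0\le q\le Mq_0$, the $q$-angle between $q_0$-orthogonal vectors has cosine at most $(M-1)/(M+1)$ in absolute value. It follows that
\[
V^*\ge\left\{1-\left(\frac{M-1}{M+1}\right)^2\right\}V(w^0)\ge\frac{4M}{(M+1)^2}V^{\rm c}.
\]

For sharpness, let $X=(s,e)$ be uniform on $\{-1,1\}^2$, and let $m_X=\frac12+\delta s$. Then $h=e(2Y-1)$ is a uniform sign independent of $(s,Y)$. Take $U=s+h$, so that $E(s\mid U)=E(h\mid U)=U/2$ and $E(Y-m_X\mid U)=0$. Take all $n_x$ equal. For constant $w$ we have $\Var(r_w)\ge\delta^2$ and $L(w)=\delta^2/2$. Thus $JMV^{\rm c}\ge\delta^2(M+1)/2$.

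Now let $w_X=1+2\delta\lambda e$ with $\lambda=(M-1)/(M+1)$. Then $r_w=\frac12+\delta(s-\lambda h)+O(\delta^2)$. As $n_x\to\infty$,
\[
JMV(w)\to\delta^2\left\{1+\lambda^2+\frac{(M-1)(1-\lambda)^2}2+O(\delta)\right\}=\delta^2\left\{\frac{2M}{M+1}+O(\delta)\right\}.
\]
Letting $\delta\to0$ completes the proof. \qed

\section{Areas composed of unobserved groups}\label{a:groups}

We prove Proposition~\ref{p:groups}. Write $F_lf$ for the mean of $f$ under $F_l$, and $\bar\omega_l=E(\omega_{Ul})$. It suffices to solve $F_lr_w=\mu$ for all $l$. Since $\sum_l\bar\omega_lF_lr_w=\mu$, the last equation follows from the others. These are
\[
\sum_xw_xF_lh_x=F_lY-\mu\qquad(l<k),
\]
and they have a solution if $\det(F_lh_x)_{l,x<k}\ne0$. This determinant is a rational function of $(F_1,\dots,F_k)$. It is therefore nonzero almost everywhere if it is nonzero at one point.

For small $\delta>0$, take $F_l(x,y)=\{1+\delta(2y-1)c_{lx}\}/(2d)$, where $c_{lx}=1(l=x)$ for $l<k$ and $c_{kx}=-\sum_{l<k}\bar\omega_lc_{lx}/\bar\omega_k$. Then $m_x=1/2$ for all $x$, and the matrix is $\delta/(2d)$ times the identity. \qed

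\section{The pilot estimates}\label{a:pilot}

In Appendices~\ref{a:pilot}--\ref{a:ci} we assume \eqref{e:K}. The letter $C$ denotes constants depending only on $\kappa$ and $\alpha$, and vectors are multiplied componentwise. For a set $\mathcal S$ of respondents from an area of type $u$, let $g_u(f)=E\{W_{\mathcal S}(f)\mid U=u\}$. Let $q_u$ have components $dP_u(X=x)$. For $f,f'\in[0,1]^d$, the definitions give
\begin{equation}\label{e:basic}
|g_u(f)_x|\le q_{ux}\le\kappa,\qquad g_u(f)-g_u(f')=q_u(f'-f),\qquad
\Var\{\langle w,W_{\mathcal S}(f)\rangle\mid U\}\le\frac{\kappa\|w\|^2}{|\mathcal S|}.
\end{equation}

Let $\mathcal U$ denote the types of the pilot areas. Given $\mathcal U$, the vectors $m'$ and $m''$ are independent and identically distributed. Write $\bar m=E(m'\mid\mathcal U)$.

\begin{lemma}\label{l:pilot}
For all $z\in\mathbb R^d$,
\[
\Var(\langle z,m'\rangle\mid\mathcal U)\le\frac{\kappa\|z\|^2}{TM_0},\qquad E\|\bar m-m\|^2\le\frac{4\kappa^4}T .
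\]
\end{lemma}

\begin{proof}
Condition on $\mathcal U$ and fix a cell $x$. Let $i$ range over the $TM_0$ independent Sample A respondents used for $m'$, and let $\pi_i=P(X_i=x)$. Let $N=N_x$ be the number of them in cell $x$, and $N^{(i)}$ the same count without respondent $i$. Put $\lambda=\sum_i\pi_i\ge TM_0/(\kappa d)$. For any function $\varphi$,
\begin{equation}\label{e:size}
\sum_i\pi_iE\varphi(N^{(i)}+1)=E\{N\varphi(N)\}.
\end{equation}
In particular,
\begin{equation}\label{e:inv}
\lambda E\frac1{1+N}\le\sum_i\pi_iE\frac1{1+N^{(i)}}=P(N\ge1)\le1 .
\end{equation}

The Efron--Stein inequality \cite[Theorem 3.1]{blm} states that a function $H$ of independent variables has $\Var(H)\le\sum_iE(H-H_i)^2$, whenever $H_i$ does not depend on the $i$th variable. Apply it to $H=\sum_xz_xm'_x$. Form $H_i$ by deleting a Sample A respondent, or by setting a Sample B outcome to zero. Each of the $1+N_x$ respondents in cell $x$ then changes $H$ by at most $|z_x|/(1+N_x)$. By \eqref{e:inv},
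\[
\Var(H)\le\sum_xz_x^2E\frac1{1+N_x}\le\frac{\kappa d}{TM_0}\sum_xz_x^2 .
\]
Dividing by $d^2$ proves the first claim.

For the second, let $e_i=E\{1(X_i=x)(Y_i-m_x)\}$, so that $|e_i|\le\pi_i\le\kappa/d$. The Sample B respondent contributes no bias, and so
\[
\bar m_x-m_x=\sum_ie_iE\frac1{2+N^{(i)}}
=\Big(\sum_ie_i\Big)E\frac1{2+N}+\sum_ie_i\pi_iE\frac1{(2+N^{(i)})(3+N^{(i)})}.
\]
By \eqref{e:size}, the last sum is at most $(\kappa/d)E[N/\{(1+N)(2+N)\}]$ in absolute value. Thus \eqref{e:inv} gives
\[
|\bar m_x-m_x|\le\frac{\kappa d}{TM_0}\Big(\Big|\sum_ie_i\Big|+\frac\kappa d\Big).
\]
Now average over $\mathcal U$. The sum $\sum_ie_i$ consists of $T$ independent area contributions, each with mean zero and absolute value at most $M_0\kappa/d$. Hence $E(\bar m_x-m_x)^2\le4\kappa^4/T$.
\end{proof}

\section{The estimated weights}\label{a:weights}

Let $w^\circ$ attain the minimum in \eqref{e:oracle}, and put
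\[
Q=L(w^\circ)+(1+\|w^\circ\|^2)\Delta,\qquad \phi=J/n .
\]
We have $\Delta^2\ge1/n+d/(Mn)$, $T\ge J/7$ and $M_0\ge M/3$. Consequently
\begin{equation}\label{e:scales}
\frac1M\le\phi\le\Delta\le Q,\qquad \eta\le7c,\qquad \frac{1+\phi d}{TM_0}\le C\Delta^2 .
\end{equation}

\begin{lemma}\label{l:weights}
For a sufficiently small $c=c(\kappa,\alpha)$, with probability at least $1-\alpha/2$,
\[
L(\hat w)+\phi\|\hat w\|^2\le CQ .
\]
\end{lemma}

\begin{proof}
We compare $w_t$ with a sequence whose increments use the exact area means, and apply the squared-distance argument for gradient descent \cite{clw} to that sequence. Take $c\le1$. Until $c$ is fixed in Step 4, no constant depends on it.

\emph{Step 1: the comparison sequence.} For functions of area type, write $\|f\|_\Lambda^2=\Var f(U)$, and let $\langle\cdot,\cdot\rangle_\Lambda$ be the corresponding covariance. Define $(G_fw)(u)=\langle w,g_u(f)\rangle$. Then $L(w)=\|\mu_\bullet-G_mw\|_\Lambda^2$, where $\mu_\bullet$ is the function $u\mapsto\mu_u$.

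Let $U_t$ be the type of the first area of training pair $t$, and let $W_t$ be the vector $W_{\mathcal S_1}(m')$ in \eqref{e:sgd}. Let $\mathcal F_t$ be generated by $\mathcal U$, $m'$, $m''$, and the types and data of the training pairs before $t$. Define
\[
v_t=\eta\sum_{s<t}D_sg_{U_s}(\bar m),\qquad \rho_t=\mu_\bullet-G_{m''}w_t .
\]
By \eqref{e:basic} and \eqref{e:scales},
\begin{equation}\label{e:D}
E(D_t\mid\mathcal F_t,U_t)=\rho_t(U_t)-\int\rho_t\,d\Lambda,\qquad
E(D_t^2\mid\mathcal F_t)\le2\|\rho_t\|_\Lambda^2+C\phi(1+\|w_t\|^2).
\end{equation}
Collect the differences between the two sequences in the vector
\[
\zeta_t=(\zeta_{t1},\zeta_{t2},\zeta_{t3})=\big(G_{m''}w_t-G_{\bar m}v_t,\ \ G_m(w_t-v_t),\ \ \sqrt\phi\,(w_t-v_t)\big),
\]
with $|\zeta_t|^2=\|\zeta_{t1}\|_\Lambda^2+\|\zeta_{t2}\|_\Lambda^2+\|\zeta_{t3}\|^2$. Then $\zeta_t=\eta\sum_{s<t}D_sH_s$, where
\[
H_s=\big(G_{m''}W_s-G_{\bar m}g_{U_s}(\bar m),\ \ G_m\{W_s-g_{U_s}(\bar m)\},\ \ \sqrt\phi\,\{W_s-g_{U_s}(\bar m)\}\big).
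\]

\emph{Step 2: the differences are small.} Let $\bar H_s=E(H_s\mid\mathcal F_s,U_s)$, which is obtained by replacing $W_s$ with $g_{U_s}(m')$. Apply the variance bound in \eqref{e:basic} with $w=g_{u'}(m'')$ and $w=g_{u'}(m)$ for each type $u'$, and with each vector of an orthonormal basis. This gives
\begin{equation}\label{e:within}
E(|H_s-\bar H_s|^2\mid\mathcal F_s,U_s)\le\frac{2\kappa^3+\kappa\phi d}{M_0}\le CT\Delta^2 .
\end{equation}
Put $e'=\bar m-m'$ and $e''=\bar m-m''$. When $U_s=u$, the three components of $\bar H_s$ are
\[
u'\mapsto\langle q_ug_{u'}(m''),e'\rangle+\langle q_{u'}g_u(\bar m),e''\rangle,\qquad
u'\mapsto\langle q_ug_{u'}(m),e'\rangle,\qquad \sqrt\phi\,q_ue' .
\]
Given $\mathcal U$, the vectors $e'$ and $e''$ are independent and centred. The vectors paired with them have entries bounded by $\kappa^2$. Apply Lemma~\ref{l:pilot}, conditioning also on $m''$ for the first inner product, and summing over an orthonormal basis for the last component. We obtain
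\[
E|\bar H_s|^2\le C(1+\phi d)/(TM_0)\le C\Delta^2 .
\]

Let $I_t$ be the indicator of the event
\[
\kappa^2\|\bar m-m\|^2\le K\Delta\qquad\text{and}\qquad\sum_{s<t}|\bar H_s|^2\le KT\Delta^2 .
\]
By Lemma~\ref{l:pilot} and Markov's inequality, we can choose $K=K(\kappa,\alpha)$ so that $P(I_T=0)\le\alpha/4$. The indicators are nonincreasing, and $I_t$ is $\mathcal F_t$-measurable. When $I_t=1$, \eqref{e:basic} gives
\begin{equation}\label{e:shift}
\|(G_{\bar m}-G_m)w\|_\Lambda^2\le K\Delta\|w\|^2\quad\text{for all }w.
\end{equation}

Put $S=\sum_{t\le T}E(I_tD_t^2)$, which is finite. By the Cauchy--Schwarz inequality,
\[
I_t\Big|\sum_{s<t}D_s\bar H_s\Big|^2\le KT\Delta^2\sum_{s<t}I_sD_s^2 .
\]
Given $(\mathcal F_s,U_s)$, the variables $D_s$ and $H_s$ are independent. The terms $I_sD_s(H_s-\bar H_s)$ are therefore martingale differences. By \eqref{e:within}, their sum has second moment at most $CT\Delta^2S$. Thus $E(I_t|\zeta_t|^2)\le C\eta^2T\Delta^2S$, and since $\eta T\Delta=c$,
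\begin{equation}\label{e:zeta}
\sum_{t\le T}E(I_t|\zeta_t|^2)\le Cc^2S .
\end{equation}

\emph{Step 3: progress of the comparison sequence.} Let $\tilde v_t=\eta\sum_{s<t}I_sD_sg_{U_s}(\bar m)$, which equals $v_t$ when $I_t=1$. Put $\Phi_t=E\|\tilde v_t-w^\circ\|^2$. Expanding the square and using \eqref{e:D},
\[
\Phi_{t+1}\le\Phi_t+2\eta E\{I_t\langle\rho_t,G_{\bar m}(v_t-w^\circ)\rangle_\Lambda\}+\eta^2\kappa^2E(I_tD_t^2).
\]
Let $\rho^\circ=\mu_\bullet-G_{\bar m}w^\circ$. Then $G_{\bar m}(v_t-w^\circ)=\rho^\circ-\zeta_{t1}-\rho_t$, and hence
\[
2\langle\rho_t,G_{\bar m}(v_t-w^\circ)\rangle_\Lambda\le-\|\rho_t\|_\Lambda^2+2\|\rho^\circ\|_\Lambda^2+2|\zeta_t|^2 .
\]
By \eqref{e:shift}, $I_t\|\rho^\circ\|_\Lambda^2\le CQ$. Also $\Phi_1/\eta\le TQ/c$. Sum these inequalities, and use \eqref{e:zeta} and $\eta\le7c$. For every $t\le T+1$,
\begin{equation}\label{e:pot}
\frac{\Phi_t}\eta+\sum_{s<t}E(I_s\|\rho_s\|_\Lambda^2)\le C\left(\frac{TQ}c+cS\right).
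\end{equation}
Using $\eta T\Delta=c$ again, it follows that
\begin{equation}\label{e:v}
\Delta\sum_{t\le T}E(I_t\|v_t\|^2)\le2TQ+2\Delta\sum_{t\le T}\Phi_t\le C(TQ+c^2S).
\end{equation}

\emph{Step 4: conclusion.} We have $\phi\|w_t\|^2\le2\Delta\|v_t\|^2+2|\zeta_t|^2$. Insert this in \eqref{e:D}, and apply \eqref{e:zeta}--\eqref{e:v}. The result is $S\le C(TQ/c+cS)$. Fix $c$ so that $Cc\le1/2$ in this inequality. Then $S\le CTQ$, and the right-hand sides of \eqref{e:zeta}--\eqref{e:v} are all at most $CTQ$. Finally,
\[
\mu_\bullet-G_mw_t=\rho_t+\zeta_{t1}-\zeta_{t2}+(G_{\bar m}-G_m)v_t .
\]
Together with \eqref{e:shift}, this yields $\sum_{t\le T}E[I_t\{L(w_t)+\phi\|w_t\|^2\}]\le CTQ$. By convexity and $I_T\le I_t$,
\[
E[I_T\{L(\hat w)+\phi\|\hat w\|^2\}]\le CQ .
\]
Markov's inequality, with failure probability $\alpha/4$, completes the proof.
\end{proof}

\section{The estimator and confidence interval}\label{a:ci}

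We prove Theorem~\ref{t:oracle}. The vector $\hat w$, the vector $m^B$ and the data from the estimation areas are mutually independent. Condition on $\hat w$ throughout, and put $\Gamma^2=1+\|\hat w\|^2$. Write the adjusted mean of estimation area $j$ as $\rho(U_j)+\varepsilon_j$, where
\[
\rho(u)=\mu_u-(G_m\hat w)(u)+\langle q_u\hat w,m^B-m\rangle .
\]
By \eqref{e:basic}, $|\rho|\le C\Gamma$. Given $m^B$ and the types, the $\varepsilon_j$ are independent and centred, with variances at most $C\Gamma^2/M$. For every $u$, the last term of $\rho(u)$ has mean zero. Its variance is at most $C\Gamma^2/n_B$, because $n_x-2\ge n_B/(3\kappa d)$. Since $\int G_m\hat w\,d\Lambda=0$, the conditional mean of $\hat\mu$ is $\mu$. This proves (a), as $\hat w$ takes finitely many values.

Let $\sigma^2=\|\rho\|_\Lambda^2$. The same facts give
\begin{equation}\label{e:moments}
E\Big\{\Big(\hat\mu-\int\rho\,d\Lambda\Big)^2\,\Big|\,m^B\Big\}\le\frac{\sigma^2}T+\frac{C\Gamma^2}{TM},\qquad
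E\Big(\int\rho\,d\Lambda-\mu\Big)^2\le\frac{C\Gamma^2}{n_B}.
\end{equation}
They also give $E(\sigma^2)\le2L(\hat w)+C\Gamma^2/n_B$ and $E(\hat s^2\mid m^B)\le\sigma^2+C\Gamma^2/M$. Therefore
\[
E\left\{(\hat\mu-\mu)^2+\frac{\hat s^2}J+\frac{\Gamma^2}n\right\}\le\frac CJ\{L(\hat w)+\phi\Gamma^2\}.
\]
Lemma~\ref{l:weights} and Markov's inequality now prove (b). They also prove the length bound in (c), since $1/J^2\le1/n$ there.

It remains to prove coverage. By \eqref{e:moments}, with probability at least $1-\alpha/2$,
\[
(\hat\mu-\mu)^2\le C(\sigma^2/J+\Gamma^2/n).
\]
Let $s_\rho^2$ and $s_\varepsilon^2$ be the sample variances of the $\rho(U_j)$ and the $\varepsilon_j$. Given $m^B$, the first is a U-statistic of order two with mean $\sigma^2$. Its variance is at most $2/T$ times the second moment of its kernel, and hence at most $C\Gamma^2\sigma^2/T$. So with probability at least $1-\alpha/4$ we have $\sigma^2\le s_\rho^2+C\Gamma\sigma/\sqrt T$, which implies $\sigma^2\le2s_\rho^2+C\Gamma^2/J$.

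Also $s_\rho^2\le2\hat s^2+2s_\varepsilon^2$, and $s_\varepsilon^2\le C\Gamma^2/M$ with probability at least $1-\alpha/4$. On the intersection of the three events,
\[
(\hat\mu-\mu)^2\le C\{\hat s^2/J+\Gamma^2(1/n+1/J^2)\}.
\]
Choosing $C_1$, and then $C_2$, large enough completes the proof. \qed

\section{The minimax rate}\label{a:lower}

We prove Theorem~\ref{t:minimax}. The upper bound follows from Theorem~\ref{t:oracle}(b) and from $\Var\{\hat\mu(0)\}\le1/(4J)$.

For the lower bound we use the usual reduction to testing. Suppose two priors on $\mathcal C$ give data distributions within total variation distance $1/2$. Suppose also that every value of $\mu$ under one exceeds every value under the other by at least $2\varepsilon$. Any test between the priors has error probabilities summing to at least $1/2$. So every estimator errs by at least $\varepsilon$ with probability at least $1/4$ in some population, and $\mathcal R_\alpha\ge\varepsilon^2$. Our main construction uses random signs, in the manner of \cite{robins}.

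\subsection{A family of areas}

Choose $s\in\{-1,0,1\}^d$ with $\sum_xs_x=0$ and at most one zero entry. Then $\psi=\|s\|^2\ge2/3$. Put $m^0_x=\frac12+\frac{s_x}4$. For $|\theta|\le1/2$ and $\gamma\in[-\frac18,\frac18]^d$, define an area of type $(\theta,\gamma)$ by
\[
P(X=x)=\frac{1+\theta s_x}d,\qquad P(X=x,Y=1)=\frac{(1+\theta s_x)m_x^0+\gamma_x}d .
\]
These are valid probabilities and satisfy \eqref{e:K}. The prevalence is $\frac12+\psi\theta/4+\langle1,\gamma\rangle$. The probabilities are affine in $(\theta,\gamma)$, so the population distribution is obtained by averaging these parameters. If $E(\gamma)=0$, then $m=m^0$ and
\begin{equation}\label{e:area}
E(r_{1+z}\mid\theta,\gamma)=\tfrac12+\psi\theta/4-\langle z,\gamma\rangle .
\end{equation}

Take the two types $\pm(1/2,s/8)$ with equal probability. By \eqref{e:area}, $L(1+s)=0$, so this population belongs to $\mathcal C$. For every constant $w$, however, $L(w)=\psi^2/64\ge1/144$. Conditioning on the sampled types shows that $\Var\{\hat\mu(w)\}\ge L(w)/J$. This proves the last statement of the theorem.

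\subsection{Rare areas}

Let $\delta=1/(2J)$. Consider two populations, indexed by $\pm$. With probability $1-\delta$ an area has $\theta=0$ and $\gamma_x=\delta/8$ for all $x$. With probability $\delta$ it has $\theta=\pm1/2$ and $\gamma_x=-(1-\delta)/8$ for all $x$.

In both populations $E(\gamma)=0$, and \eqref{e:area} is constant for $z=\mp\psi$. Hence both belong to $\mathcal C$, and Sample B has the same distribution in each. The distributions of Sample A differ only if a rare area is selected, which has probability at most $J\delta=1/2$. The prevalences are $\frac12\pm\psi\delta/8$. Therefore
\begin{equation}\label{e:low1}
\mathcal R_\alpha\ge(24J)^{-2}.
\end{equation}

\subsection{An unknown contrast}

\begin{lemma}\label{l:mix}
Let $Z_1,\dots,Z_N$ be independent and centred, with $|Z_i|\le1$. For $\beta\in[-\frac12,\frac12]^N$, let $\Pi_\beta$ have density
\[
\ell_\beta=\frac12\sum_{e=\pm1}\prod_i(1+e\beta_iZ_i)
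\]
with respect to their joint law. For two such vectors, put $\delta_i=\beta'_i-\beta_i$ and $\bar\beta_i=\max(|\beta_i|,|\beta_i'|)$. The Kullback--Leibler divergence satisfies
\[
\KL(\Pi_{\beta'}\,\|\,\Pi_\beta)\le\min\Big\{2\sum_i\delta_i^2,\ \ 13\sum_{i\ne k}\delta_i^2\bar\beta_k^2\Big\}.
\]
\end{lemma}

\begin{proof}
For fixed $e$, the $\chi^2$ divergence in coordinate $i$ is at most $2\delta_i^2$. The first bound follows by additivity and convexity of $\KL$. If $\sum_k\bar\beta_k^2\ge1$, then $\sum_{k\ne i}\bar\beta_k^2\ge3/4$ for every $i$, and the first bound implies the second.

Otherwise, the inequality of arithmetic and geometric means gives $\ell_\beta\ge\prod_i(1-\beta_i^2)^{1/2}\ge\exp(-1)$. Write $\beta_{\mathcal I}=\prod_{i\in\mathcal I}\beta_i$. Then $\ell_\beta=\sum_{|\mathcal I|\text{ even}}\beta_{\mathcal I}Z_{\mathcal I}$, where the products $Z_{\mathcal I}$ are orthogonal and have second moments at most one. By telescoping and the Cauchy--Schwarz inequality,
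\begin{align*}
E(\ell_{\beta'}-\ell_\beta)^2
&\le\sum_{|\mathcal I|\ge2}|\mathcal I|\sum_{i\in\mathcal I}\delta_i^2\prod_{k\in\mathcal I\setminus\{i\}}\bar\beta_k^2\\
&\le\sum_i\delta_i^2\sum_{l\ge1}\frac{l+1}{l!}\Big(\sum_{k\ne i}\bar\beta_k^2\Big)^l
\le4.5\sum_{i\ne k}\delta_i^2\bar\beta_k^2 .
\end{align*}
The divergence is at most $E\{(\ell_{\beta'}-\ell_\beta)^2/\ell_\beta\}$, which proves the claim.
\end{proof}

Let $0<a\le1/8$, $0\le t\le1/2$, $\tau\in\{0,t\}$ and $e\in\{-1,1\}^d$. Consider a population with two area types $\xi=\pm1$, where $E(\xi)=t$ and
\[
\theta=a\xi,\qquad\gamma=\frac a8(\xi-\tau)e .
\]
In this population
\[
m_x=m_x^0+\frac{a(t-\tau)e_x}{8(1+ats_x)},\qquad
\mu=\frac12+\frac{\psi at}4+\frac{a(t-\tau)}8\langle1,e\rangle\ge\frac12+\frac{at}{24}.
\]

We first check that it belongs to $\mathcal C$. For real $\lambda$, $r_{1+\lambda e}=m_X-\lambda e_X(Y-m_X)$. The area means of $m_X$ and of $e_X(Y-m_X)$ are affine in $\xi$, with slopes
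\[
a\langle s,m\rangle\qquad\text{and}\qquad\frac a{8d}\sum_x\frac{1+a\tau s_x}{1+ats_x}.
\]
The first is at most $a/2$ in absolute value. The second equals $a/8$ if $\tau=t$, and is at least $a/8$ if $\tau=0$, by Jensen's inequality. Hence $L(1+\lambda e)=0$ for some $|\lambda|\le4$, and $\|1+\lambda e\|\le5\le b$.

Under both priors, let $e$ be uniformly distributed. The first prior has $t=\tau=0$, so that $\mu=1/2$. The second has $t>0$, with $\tau=t$ if $JM\le n_B$ and $\tau=0$ otherwise.

Reveal the sampled types, which can only increase the divergence of the second data distribution from the first. The types contribute at most $Jt^2$. Given the types, the covariates have the same law under both priors and are independent of $e$. Given the types and covariates, outcomes in different cells are independent. Within cell $x$ their law has the form in Lemma~\ref{l:mix}, with reference distribution Bernoulli$(m_x^0)$ and
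\[
Z_i=\frac{Y_i-m_x^0}{4m_x^0(1-m_x^0)},\qquad
\beta_i=\frac{a(\xi_i-\tau)}{2(1+a\xi_is_x)}\ \text{ in Sample A},\qquad
\beta_i=\frac{a(t-\tau)}{2(1+ats_x)}\ \text{ in Sample B}.
\]
Here $\xi_i$ is the type of the area of respondent $i$. All the coefficients are at most $a$ in absolute value. Only the $n$ coefficients of the smaller sample differ between the priors, each by at most $at$.

Fix one of these $n$ respondents. The expected number of other Sample A respondents in the same cell is at most $2JM/d$. If $\tau=t$, the Sample B coefficients vanish under both priors. If $\tau=0$, the cell contains at most $\kappa n_B/d\le\kappa JM/d$ Sample B respondents. Lemma~\ref{l:mix} and the chain rule therefore bound the total divergence by
\[
Jt^2+\min\left\{2na^2t^2,\ 13(2+\kappa)\frac{nJM}da^4t^2\right\}.
\]
Choose
\[
a^2=\min\left[\frac1{64},\ \max\left\{\frac Jn,\sqrt{\frac d{Mn}}\right\}\right],\qquad t^2=\frac1{2(27+13\kappa)J}.
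\]
The divergence is then at most $(27+13\kappa)Jt^2=1/2$. By Pinsker's inequality the total variation distance is at most $1/2$, and so
\begin{equation}\label{e:low2}
\mathcal R_\alpha\ge(at/48)^2 .
\end{equation}
Since $\min(1,\Delta)\le1/J+64a^2$, inequalities \eqref{e:low1} and \eqref{e:low2} give the lower bound in \eqref{e:rate}. \qed

\end{document}
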